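\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Long-Run Coverage and Logarithmic Regret\\ in Conformal-Style Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal-style bandit policy ranks arms by an adaptively calibrated upper prediction endpoint plus an exploration bonus. Adaptive calibration is normally used to secure long-run coverage on every data sequence. The ACP-UCB1 policy of Du and Xu obtains logarithmic regret by restricting the calibration in a way that forfeits this coverage. We ask whether one policy can have both guarantees, and find that the answer depends on the bonus. For every consistent endpoint with long-run coverage, at any rate, no bonus based on pull counts gives logarithmic regret. The UCB1 bonus gives regret \(n^{1-o(1)}\) whenever the best arm can pay less than the value of another arm. If the cumulative coverage error after \(m\) pulls must stay below \(D(m)\), count bonuses need \(D^{-1}(c\log n)\) suboptimal pulls, and we characterize the attainable constants \(c\) by one integral inequality. In contrast, quantile tracking with a bonus based on the time of the last pull has logarithmic regret for every concave sublinear \(D\) that is compatible with consistency. Its constant does not depend on \(D\), and is optimal among all selection rules that observe only the trackers.
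\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly chooses an arm and sees a reward from that arm alone. The standard route to logarithmic regret is to estimate the value of each arm and add a bonus that shrinks with the number of pulls \citep{lai,auer}. The value is usually the mean, but the same approach applies to quantiles \citep{szorenyi}. It works because the estimate falls far below the true value with a probability that is exponentially small in the sample size.

Online conformal prediction asks something different of a quantile estimate. The fraction of observations that exceed it should approach the nominal level on every sequence, random or not. Adaptive conformal inference achieves this long-run coverage by feeding past misses back into the estimate \citep{gibbs,pid}. With decaying steps, the estimate also converges almost surely on i.i.d.\ data \citep{abb}. \citet{gui} and \citet{liang} recently determined the cost of long-run coverage for the first and second moments of the conditional coverage error. In those metrics it costs nothing in rate, provided that the cumulative error after \(m\) observations may be of order \(\sqrt m\).

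Conformal bandits join the two ideas by ranking arms according to their prediction endpoints \citep{cuonzo}. \citet{duxu} proved logarithmic upper-quantile regret for such a policy, ACP-UCB1, whose index is an adaptive conformal endpoint plus the UCB1 bonus. Their update projects the adaptive level onto a shrinking neighborhood of the nominal level. Projections can destroy long-run coverage, as \citet{gollapudi} point out in a constrained bandit problem, and this one does (Proposition~\ref{prop:acp}). We therefore ask: \emph{can a policy act on an endpoint that has long-run coverage and still have logarithmic regret?} One could, of course, publish calibrated forecasts and choose arms by an unrelated algorithm. The question concerns policies that, like ACP-UCB1, decide by the forecasts they publish.

For bonuses based on pull counts, the answer is no. An endpoint with long-run coverage must react to a run of \(o(m)\) low rewards, however much evidence the preceding \(m\) rewards supplied. It therefore dips with probability \(e^{-o(m)}\). A count bonus treats the dipped endpoint as the outcome of \(m\) observations and abandons the arm. Since an abandoned arm produces no data, the dip is not repaired. This last step is the ``hot stove'' effect of \citet{denrell}. Our point is that coverage forces it on every consistent endpoint.

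The answer becomes yes when the bonus depends on how long the arm has been idle. Recency bonuses go back to \citet{sutton}. The dependence we use, on the ratio of the current round to the round of the last pull, is due to \citet{oksanen}, who proved logarithmic regret with sample means. Calibrated endpoints lack the exponential concentration of sample means, so a different argument is needed. We bound an exponential moment of the total delay caused by all dips of the best arm.

We make three contributions. First, we prove that consistency, long-run coverage and logarithmic regret are incompatible under every count bonus. Second, we find the exact trade-off between the coverage budget and the regret of count bonuses, including the attainable gap-dependent constants. The proof identifies the large-deviation cost of long-run coverage, which, unlike the cost in \citet{gui} and \citet{liang}, is present for every sublinear budget. Third, we show that a recency bonus removes the cost in regret altogether, and we prove a matching lower bound for its constant.

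\section{Problem Formulation}

This section defines the arm values, the requirements on an endpoint, and the regret.

\subsection{Stochastic Bandit Model}

There are \(K\ge2\) arms. Arm \(j\) has an i.i.d.\ reward stream \(Y_{j,1},Y_{j,2},\ldots\) with continuous distribution function \(F_j\) on \([0,1]\), and the streams are independent. We write \(\bar F=1-F\). The arm chosen at round \(t\) is \(I_t\), and \(T_j(t)\) counts the pulls of arm \(j\) through round \(t\).

Fix a miscoverage level \(\alpha\in(0,1)\) and put \(p=\alpha/2\). As in \citet{duxu}, the value of a law is the upper endpoint of its central interval,
\[
u(F)=F^{-1}(1-p),\qquad u_j=u(F_j).
\]
Real rewards can be brought into \([0,1]\) by a fixed increasing homeomorphism \(\mathbb R\to(0,1)\). This preserves the ranking of the arms, and gaps are then measured on the new scale.

\subsection{Calibrated Endpoints}

An \emph{endpoint rule} is a sequence of measurable real-valued maps \(U_s=U_s(Y_1,\ldots,Y_{s-1})\). Infinite thresholds can be represented by numbers outside \([0,1]\). Applying the rule to the stream of arm \(j\) gives endpoints \(U_{j,s}\). The miss indicator and the cumulative coverage error are
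\[
\err_s=\ind\{Y_s>U_s\},\qquad Z_m=\sum_{s=1}^m(p-\err_s).
\]
The rule has \emph{long-run coverage} if \(Z_m/m\to0\) for every sequence in \([0,1]\). It is \emph{\(D\)-calibrated}, for a budget function \(D\), if \(|Z_m|\le D(m)\) for every \(m\) and every such sequence. Both properties are pathwise, so they hold for each arm however the arms are selected. The rule is \emph{consistent} if \(U_s\to u(F)\) almost surely under i.i.d.\ sampling from each \(F\) in the class \(\mathcal P\) of Assumption~\ref{as:law}.

\subsection{Upper-Tail Pseudo-Regret}

An \emph{instance} is a tuple in \(\mathcal P^K\) with a unique arm \(A\) of largest value. With \(\Delta_j=u_A-u_j\), the regret is
\[
R_n=\sum_{j\ne A}\Delta_j\,\E[T_j(n)].
\]
A policy is \emph{uniformly good} if \(R_n=O(n^a)\) for every \(a>0\) on every instance with the given number of arms.

\section{Methodology}

We consider two ways of turning endpoints into a policy. Both start by pulling each arm once and break ties by a fixed rule.

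\subsection{Count-Based Selection Rules}

A \emph{count bonus} is a function \(B(t,s)\in[0,\infty]\), nondecreasing in \(t\) and nonincreasing in \(s\), such that
\[
\lim_{t\to\infty}B(t,s)=\infty\quad\text{for each }s,\qquad \lim_{s\to\infty}B(2s,s)=0 .
\]
A \emph{count policy} combines an arbitrary endpoint rule with a count bonus:
\[
I_t\in\arg\max_j\bigl\{U_{j,T_j(t-1)+1}+B(t,T_j(t-1))\bigr\}.
\]
ACP-UCB1 uses \(B(t,s)=b\sqrt{\log t/s}\), after \(O(\log n)\) initial pulls per arm.

\subsection{Endpoint Update}

For the positive result we use the quantile tracker with decaying steps \citep{pid,abb}. From a fixed \(U_{j,1}\in[0,1]\), set
\begin{equation}
U_{j,s+1}=U_{j,s}+\frac{2}{D(s)}\,(\err_{j,s}-p).
\label{eq:tracker}
\end{equation}
There is no projection, and the update uses only the miss indicator.

\subsection{Recency-Based Selection Rule}

Let \(\ell_j(t)\) be the last round before \(t\) at which arm \(j\) was pulled. The \emph{recency policy} uses the endpoints \eqref{eq:tracker} and selects
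\begin{equation}
I_t\in\arg\max_j\Bigl\{U_{j,T_j(t-1)+1}+w^{-1}\Bigl(\log\frac{t}{\ell_j(t)}\Bigr)\Bigr\},
\label{eq:recency}
\end{equation}
where \(w\) is defined in \eqref{eq:wtheta} below. An arm whose endpoint trails by \(x\) is thus revisited once time has grown by a factor of about \(e^{w(x)}\), regardless of how often it has been pulled.

\section{Theoretical Analysis}

We state the assumptions, then the main results, and then compare them with ACP-UCB1. All proofs are in Appendix~\ref{app}.

\subsection{Regularity Assumptions}

\begin{assumption}\label{as:law}
A continuous, strictly increasing function \(r:[0,\infty)\to[p,1)\) is given, with \(r(0)=p\) and \(r(x)\to1\) as \(x\to\infty\). The class \(\mathcal P\) consists of the continuous laws \(F\) on \([0,1]\) for which \(\bar F(y)=p\) has a unique solution and
\[
\bar F(u(F)-x)\ge r(x)\qquad\text{for all }x\ge0 .
\]
\end{assumption}

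\begin{remark}\label{rem:density}
\citet{duxu} assume a density of at least \(f_{\min}\) within distance \(r_y\) of the quantile. In that case one may take \(r(x)=p+f_{\min}r_yx/(r_y+x)\) on \([0,1]\). The inequality in Assumption~\ref{as:law} is automatic for \(x>1\).
\end{remark}

\begin{assumption}\label{as:budget}
The budget \(D:[0,\infty)\to[2,\infty)\) is concave and strictly increasing, with \(D(m)/m\to0\) and \(D(m)/\log m\to\infty\).
\end{assumption}

The last condition loses nothing, by a run-length argument in the style of \citet{erdos}.

\begin{proposition}\label{prop:log}
If \(D\) is nondecreasing and a consistent \(D\)-calibrated rule exists, then \(D(m)/\log m\to\infty\).
\end{proposition}

Two functions of the gap govern the results. Let \(\kl\) denote the Bernoulli relative entropy. Define \(w(x)\) for \(x\ge0\), and \(\theta(x)>0\) for \(x>0\), by
\begin{equation}
w(x)=\kl(p,r(x)),\qquad \frac{1-e^{-p\theta(x)}}{1-e^{-\theta(x)}}=r(x).
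\label{eq:wtheta}
\end{equation}
Both are continuous and strictly increasing, and both tend to \(0\) at \(0\) and to \(\infty\) at \(\infty\).

\subsection{Main Regret Guarantees}

Assumption~\ref{as:law} is in force throughout. The first result requires no rate of coverage.

\begin{theorem}\label{thm:no}
Consider a count policy whose endpoint rule is consistent and has long-run coverage.

(a) Let \(B(t,s)=b\sqrt{\log t/s}\) with any \(b>0\). Then \(R_n=n^{1-o(1)}\) on every instance in which \(F_A(u_j)>0\) for some \(j\ne A\). This remains true with \(O(\log n)\) initial pulls per arm.

(b) Let \(K=2\) and let \(B\) be any count bonus. If the policy is uniformly good, then \(R_n/\log n\to\infty\) on every instance.
\end{theorem}

The second result gives the exact price of a coverage budget. A \emph{profile} is a continuous, strictly increasing function \(J:[0,1]\to[0,\infty)\) with \(J(0)=0\). A policy \emph{attains} \(J\) if, on every instance and for every \(j\ne A\),
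\[
\limsup_{n\to\infty}\frac{D(\E[T_j(n)])}{\log n}\le\frac1{J(\Delta_j)} .
\]

\begin{theorem}\label{thm:frontier}
Under Assumption~\ref{as:budget}, consider count policies with consistent \(D\)-calibrated endpoint rules.

(a) If \(K=2\) and such a policy is uniformly good, then on every instance the suboptimal arm \(j\) satisfies
\[
\liminf_{n\to\infty}\frac{D(\E[T_j(n)])}{\log n}\ge\frac1{2\theta(\Delta_j)} .
\]

(b) If \(K=2\) and such a policy attains the profile \(J\), then
\begin{equation}
\int_0^1\frac{dJ(x)}{\theta(x)}\le2 .
\label{eq:frontier}
\end{equation}

(c) If a profile \(J\) satisfies \eqref{eq:frontier} strictly, then some such policy attains \(J\) for every \(K\).
\end{theorem}

For \(D(m)=2+m^a\) with \(0<a<1\), the best order of regret under a count bonus is therefore \((\log n)^{1/a}\). In particular, coverage at the rate \(m^{-1/2}\) costs regret of order \(\log^2n\).

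The constant in (a) is sharp at each fixed gap \(\Delta\). To see this, take \(dJ=\theta\,d\nu\) in (c), where \(\nu\) has a positive density and mass slightly below \(2\), almost all of it just to the left of \(\Delta\). No policy attains this constant at all gaps, because \(J=2\theta\) makes the integral diverge. The number \(2\) is the width of the range \([-1,1]\) of \(Z_m/D(m)\). Inequality \eqref{eq:frontier} says that dips of all depths must share this range.

The third result shows that the price comes entirely from the form of the bonus.

\begin{theorem}\label{thm:yes}
Suppose Assumption~\ref{as:budget} holds.

(a) The rule \eqref{eq:tracker} is \(D\)-calibrated and consistent.

(b) On every instance, for every \(0<\eps<\min_{j\ne A}\Delta_j/2\), the recency policy satisfies
\[
\E[T_j(n)]\le\frac{\log n}{w(\Delta_j-2\eps)}+C_\eps,\qquad j\ne A,
\]
where \(C_\eps<\infty\) does not depend on \(n\).

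(c) Consider any uniformly good policy, possibly randomized, that chooses arms using only its past choices and the past miss indicators of the trackers \eqref{eq:tracker}. On every instance,
\[
\liminf_{n\to\infty}\frac{\E[T_j(n)]}{\log n}\ge\frac1{w(\Delta_j)},\qquad j\ne A .
\]
Consequently, the recency policy is asymptotically optimal in this class, and
\[
\lim_{n\to\infty}\frac{R_n}{\log n}=\sum_{j\ne A}\frac{\Delta_j}{\kl(p,r(\Delta_j))}.
\]
\end{theorem}

The calibration bound in (a) is due to \citet{abb}, as is consistency for square-summable steps. The limit does not involve \(D\). For example, the coverage error of every arm can be \(O(\log^2m/m)\) after \(m\) pulls, on all reward sequences, with no change in the leading regret term.

\subsection{Comparison With ACP-UCB1}

ACP-UCB1 calibrates a two-sided interval, so we treat it directly. Let \(\hat q^{\rm low}\) and \(\hat q^{\rm high}\) be the empirical \(\alpha/2\) and \(1-\alpha/2\) quantiles of the first \(s-1\) rewards of an arm. Let \(\hat c\) be the empirical \(1-\alpha_s\) quantile of their scores \(\max\{\hat q^{\rm low}-Y,\,Y-\hat q^{\rm high}\}\). The interval is \([L_s,U_s]=[\hat q^{\rm low}-\hat c,\ \hat q^{\rm high}+\hat c]\). The next level \(\alpha_{s+1}\) is the projection of
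\[
\alpha_s+\eta_s\bigl(\alpha-\ind\{Y_s\notin[L_s,U_s]\}\bigr)
\]
onto the points of \([\underline\alpha,\overline\alpha]\) within \(O(\sqrt{\log s/s})\) of \(\alpha\). Here \(0<\underline\alpha<\alpha<\overline\alpha<1\). The \emph{unlocalized} variant projects onto all of \([\underline\alpha,\overline\alpha]\).

\begin{proposition}\label{prop:acp}
(a) On every strictly increasing reward sequence, the intervals of ACP-UCB1 miss all but finitely many rewards.

(b) Run the unlocalized variant on arms \(N(\mu_j,\sigma_j^2)\), with nonincreasing steps such that \(s\eta_s\to\infty\). Let \(z\) be the standard normal \(1-\overline\alpha/2\) quantile. If \(\mu_j+z\sigma_j>\mu_A+z\sigma_A\) for some \(j\), then \(R_n=n^{1-o(1)}\) for every \(b>0\).
\end{proposition}

Thus localization is more than a device of the proof in \citet{duxu}. Their own Gaussian experiment meets the hypothesis of (b). It has constant steps and \(\overline\alpha=1/2\), and the two sides of the inequality are about \(0.134\) and \(0.101\).

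For rewards in \([0,1]\), the recency policy also improves their regret bound. Their theorem assumes \(\Delta_j\le4r_y\) and bounds \(\E[T_j(n)]\) with a coefficient of \(\log n\) that is at least \(16384/(f_{\min}\Delta_j)^2\). Under the same conditions, Remark~\ref{rem:density} gives \(r(\Delta_j)-p\ge f_{\min}\Delta_j/5\). Pinsker's inequality then gives \(1/w(\Delta_j)\le12.5/(f_{\min}\Delta_j)^2\).

\section{Conclusion}

An endpoint with long-run coverage must remain responsive to recent rewards, so its pull count overstates its reliability. Count bonuses consequently lose logarithmic regret, by the amount given in Theorem~\ref{thm:frontier}. A recency bonus keeps both coverage and logarithmic regret.

These results are asymptotic for a fixed instance, and we make no claim about moderate horizons. The negative results assume almost-sure consistency. The optimality in Theorem~\ref{thm:yes} is relative to the information in the trackers, and a policy that uses the full rewards may have a smaller constant.

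\appendix

\section{Technical Appendices}\label{app}

\subsection{Auxiliary Lemmas}

Positive constants \(C\) and \(c\) may change from line to line and never depend on a time index. Under Assumption~\ref{as:budget}, \(D\) is subadditive, \(D(\gamma m)\ge\gamma D(m)\) for \(\gamma\in[0,1]\), and \(D(s+1)-D(s)\to0\). Also \(\sum_sse^{-cD(s)}<\infty\) for every \(c>0\).

The log-moment generating function of \(p-\mathrm{Bernoulli}(\rho)\) is
\[
\Lambda_\rho(\lambda)=\lambda p+\log(1-\rho+\rho e^{-\lambda}).
\]
It decreases in \(\rho\) when \(\lambda>0\). For \(x>0\), the function \(\Lambda_{r(x)}\) is strictly convex with zeros at \(0\) and \(\theta(x)\). Its minimum is \(-w(x)\), attained at
\[
\lambda^*(x)=\log\frac{r(x)(1-p)}{p(1-r(x))}>0 .
\]

For \(0<\delta<u<1\), define a distribution function on \([0,1]\) by
\[
G_{u,\delta}(y)=\begin{cases}(1-r(u-y))\min\{y/\delta,1\},&0\le y\le u,\\ 1-p(1-y)/(1-u),&u\le y\le1.\end{cases}
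\]
It is strictly increasing, belongs to \(\mathcal P\), and has value \(u\). It satisfies \(\bar G_{u,\delta}(u-x)=r(x)\) for \(0\le x\le u-\delta\).

For a given endpoint rule, define the \emph{dip probability}
\[
\pi_F(y,m)=\Pp_F\Bigl(\min_{m\le s\le2m}U_{s+1}<y\Bigr).
\]
The first two lemmas show that coverage forces dips.

\begin{lemma}\label{lem:dip}
If the rule has long-run coverage and \(F(y)>0\), then \(\pi_F(y,m)=e^{-o(m)}\).
\end{lemma}

\begin{proof}
Otherwise \(\pi_F(y,m_k)\le e^{-cm_k}\) for some \(c>0\) and some sequence with \(m_{k+1}\ge4m_k\). Choose \(\delta\in(0,1)\) with \(2\delta\log(1/F(y))<c\). Let \(\Qq\) make the rewards independent, with law \(F(\cdot\mid Y\le y)\) in the blocks \((m_k,(1+\delta)m_k]\) and law \(F\) elsewhere.

The \(k\)-th dip event depends on the first \(2m_k\) rewards, of which at most \(2\delta m_k\) have a modified law. Its \(\Qq\)-probability is thus at most \(F(y)^{-2\delta m_k}e^{-cm_k}\), which is summable. By Borel--Cantelli, \(\Qq\)-almost surely \(U_s\ge y\ge Y_s\) throughout block \(k\) for all large \(k\). Then \(Z\) increases by \(p\lfloor\delta m_k\rfloor\) over that block, which contradicts \(Z_m=o(m)\).
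\end{proof}

\begin{lemma}\label{lem:budget}
Let the rule be \(D\)-calibrated, under Assumption~\ref{as:budget}. Let \(F=G_{u,\delta}\), \(0<x_1<\cdots<x_k\le u-\delta\), and \(0=J_0<J_1<\cdots<J_k\). Suppose that, along a common sequence \(m\to\infty\),
\[
\pi_F(u-x_i,m)\le e^{-(J_i-o(1))D(m)},\qquad 1\le i\le k.
\]
Then \(\sum_{i=1}^k(J_i-J_{i-1})/\theta(x_i)\le2\).
\end{lemma}

\begin{proof}
Fix \(0<\gamma<\gamma'<1\). Put \(\theta_i=\theta(x_i)\) and \(d_i=\Lambda_{r(x_i)}'(\theta_i)>0\). Starting at time \(m+1\), place \(k\) consecutive blocks, the \(i\)-th of length \(\lfloor\gamma(J_i-J_{i-1})D(m)/(\theta_id_i)\rfloor\). Their total length \(L\) is \(O(D(m))=o(m)\).

In block \(i\), let \(\xi_s=p-\ind\{Y_s>u-x_i\}\), and let \(S_i\) be the sum of \(\xi_s\) over the block. Let \(\Qq\) make the rewards independent, with density \(e^{\theta_i\xi_s}\) relative to \(F\) in block \(i\), and with law \(F\) elsewhere. This density integrates to one, and it gives \(\xi_s\) mean \(d_i\). Hence
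\[
\frac{S_i}{D(m)}\to\frac{\gamma(J_i-J_{i-1})}{\theta_i}\qquad\text{in \(\Qq\)-probability}.
\]
The log-likelihood ratio through block \(i\) is \(\sum_{h\le i}\theta_hS_h\). It is therefore at most \(\gamma'J_iD(m)\) with \(\Qq\)-probability tending to one, and so
\[
\Qq(U_s<u-x_i\text{ for some \(s\) in block }i)\le o(1)+e^{\gamma'J_iD(m)}\pi_F(u-x_i,m)\to0 .
\]
Outside these \(k\) events, \(p-\err_s\ge\xi_s\) in every block. Then
\[
\sum_iS_i\le Z_{m+L}-Z_m\le D(m+L)+D(m)=(2+o(1))D(m).
\]
Divide by \(D(m)\), let \(m\to\infty\), and then let \(\gamma\uparrow1\).
\end{proof}

The next two lemmas convert dips into regret. The first of them holds for arbitrary real rewards.

\begin{lemma}\label{lem:trap}
Consider a count policy, an arm \(j\ne A\), and numbers \(y<y'\) with \(\liminf_sU_{j,s}>y'\) almost surely. For all large \(m\) and every \(n\ge2m\) with \(B(n,m)\le y'-y\),
\[
R_n\ge\tfrac12\min_{i\ne A}\Delta_i\cdot(n-2m)\,\pi_{F_A}(y,m).
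\]
This also holds if each arm is initially pulled \(s_0\le m\) times.
\end{lemma}

\begin{proof}
Let \(\mathcal G_m\) be the event that \(U_{j,s+1}+B(m,s)\ge y'\) for all \(s\ge1\). Almost surely only finitely many \(U_{j,s}\) are below \(y'\), and \(B(m,s)\to\infty\) for each \(s\). Hence \(\Pp(\mathcal G_m)\ge1/2\) for large \(m\). The event \(\mathcal G_m\) is independent of the stream of arm \(A\).

Suppose that \(\mathcal G_m\) holds and that \(U_{A,s+1}<y\) for some \(s\in[m,2m]\). At any round \(t\le n\) with \(T_A(t-1)=s\), we have \(t>m\), and arm \(A\) has completed its initial pulls. If the index rule applies, the index of \(A\) is less than \(y+B(n,m)\le y'\), while that of \(j\) is at least \(y'\). So \(A\) is not pulled. It follows that \(T_A(n)\le2m\).
\end{proof}

\begin{lemma}\label{lem:transfer}
Let \(K=2\), and consider a uniformly good count policy with a consistent rule. Take an instance in which arm \(2\) has gap \(\Delta>0\). Suppose that \(\limsup\E[T_2(2n)]/m<1\) along a sequence of pairs \((m,n)\) with \(m\to\infty\) and \(m/n\to0\). Then, along that sequence,
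\[
\pi_F(u(F)-x,m)\le n^{-1+o(1)}\qquad\text{for every }F\in\mathcal P\text{ and }x>\Delta .
\]
\end{lemma}

\begin{proof}
In the given instance, both arms are pulled infinitely often almost surely. Otherwise the index of the abandoned arm would diverge, while that of the other arm would converge. Hence the current endpoints converge almost surely to \(u_1\) and \(u_2\).

By Markov's inequality, \(\Pp(T_2(2n)\le m)\) is eventually bounded away from zero. On this event, for large \(n\), arm \(1\) is pulled at some round \(t\in(n,2n]\), and \(T_1(t-1)\ge t-1-m\ge t/2\). Comparing the two indices at that round gives
\[
B(n,m)\le B(t,T_2(t-1))\le U_{1,T_1(t-1)+1}-U_{2,T_2(t-1)+1}+\sup_{s\ge n/2}B(2s,s).
\]
The difference of the endpoints tends to \(\Delta\) in probability, uniformly over \(t>n\). Since \(B(n,m)\) is deterministic, \(\limsup B(n,m)\le\Delta\).

Now choose \(0<\eps<\min\{u(F),(x-\Delta)/2\}\). Consider the instance formed by \(F\) and a law in \(\mathcal P\) of value \(u(F)-\eps\). Lemma~\ref{lem:trap} applies with \(y=u(F)-x\) and \(y'=u(F)-2\eps\), because \(y'-y>\Delta\). The regret on this instance is at most \(n^{o(1)}\), which gives the claim.
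\end{proof}

Both upper bounds rest on the following exponential drift estimate, in the spirit of \citet{hajek}. The weight \(g\) will account for the delays of the recency policy.

\begin{lemma}\label{lem:drift}
Let \(H_s\) be a fixed positive multiple of \(D(s)\), under Assumption~\ref{as:budget}. Let \(\err_s\in\{0,1\}\) be adapted to a filtration \((\mathcal F_s)\), and put \(\rho_s=\Pp(\err_s=1\mid\mathcal F_{s-1})\). Let \(X_s\in[-2,2]\) be \(\mathcal F_{s-1}\)-measurable, with
\[
H_s(X_{s+1}-X_s)=p-\err_s+o(1)
\]
uniformly over sample paths. Let \(\mathcal N_s\in\mathcal F_{s-1}\) be events with \(\Pp(\mathcal N_s)\le Ce^{-cs}\).

(a) Let \(-2\le a<a'<a''\le2\). Let \(\lambda>0\) be continuous on \([-2,2]\), and let \(g\ge0\) be bounded, measurable and zero on \([-2,a'']\). Assume that either \(g\equiv0\) or all \(\mathcal N_s\) are empty. Suppose that, for some \(\delta>0\) and all large \(s\),
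\[
\Lambda_{\rho_s}(\lambda(X_s))+g(X_s)\le-\delta\qquad\text{on }\{X_s\ge a\}\setminus\mathcal N_s .
\]
Then
\[
\sup_s\E\exp\Bigl(\sum_{i<s}g(X_i)+H_s\int_{a'}^{X_s}\lambda(x)\,dx\Bigr)<\infty .
\]

(b) Let \(a\in(-2,2)\). If \(\rho_s\ge\rho>p\) on \(\{X_s\ge a\}\setminus\mathcal N_s\) for all large \(s\), then \(\sum_s\Pp(X_s\ge a_1)<\infty\) for every \(a_1>a\). If \(\rho_s\le\rho<p\) on \(\{X_s\le a\}\setminus\mathcal N_s\) for all large \(s\), then \(\sum_s\Pp(X_s\le a_1)<\infty\) for every \(a_1<a\).
\end{lemma}

\begin{proof}
(a) Put \(\Phi(x)=\int_{a'}^x\lambda\) and \(V_s=1+e^{H_s\Phi(X_s)}\). We have \(H_{s+1}-H_s\to0\) and \(|X_{s+1}-X_s|=O(1/H_s)\), and \(\lambda\) is uniformly continuous. Therefore, uniformly over sample paths,
\[
H_{s+1}\Phi(X_{s+1})=H_s\Phi(X_s)+\lambda(X_s)(p-\err_s)+o(1).
\]
Let \(s\) be large. On \(\{X_s<a\}\) we have \(g(X_s)=0\) and \(\Phi(X_s)\le\Phi(a)<0\), so \(V_{s+1}\le1+Ce^{-cH_s}\). On \(\{X_s\ge a\}\setminus\mathcal N_s\),
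\[
e^{g(X_s)}\,\E[V_{s+1}\mid\mathcal F_{s-1}]\le e^{g(X_s)}+e^{-\delta/2}e^{H_s\Phi(X_s)}\le V_s .
\]
The last inequality is immediate if \(g(X_s)=0\). Otherwise \(X_s>a''\), and it holds because \(g\) is bounded and \(e^{H_s\Phi(a'')}\to\infty\). On \(\mathcal N_s\), we use \(V_{s+1}\le e^{CH_s}=e^{o(s)}\), and we recall that \(g\equiv0\) if this event is nonempty.

Thus \(v_s=\E[V_s\exp\sum_{i<s}g(X_i)]\) is finite and, for large \(s\), satisfies
\[
v_{s+1}\le(1+Ce^{-cH_s})v_s+Ce^{-cs}.
\]
Both error sequences are summable, so \((v_s)\) is bounded.

(b) We may assume \(a_1\le2\). Apply (a) with \(g\equiv0\), \(a<a'<a''=a_1\), and a small constant \(\lambda\) for which \(\Lambda_\rho(\lambda)<0\). Markov's inequality gives \(\Pp(X_s\ge a_1)\le Ce^{-cH_s}\). The argument is valid for any \(p\in(0,1)\), so the second claim follows on replacing \((X_s,\err_s,p)\) by \((-X_s,1-\err_s,1-p)\).
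\end{proof}

\subsection{Proof of Theorem~\ref{thm:no}}

\begin{proof}
(a) By continuity of \(F_A\), there are \(y<y'<u_j\) with \(F_A(y)>0\). Take \(m=\lceil C\log n\rceil\), with \(C\) so large that \(B(n,m)\le y'-y\) and \(m\) exceeds the number of initial pulls per arm. Lemmas~\ref{lem:trap} and~\ref{lem:dip} give \(R_n\ge c\,ne^{-o(m)}=n^{1-o(1)}\). Also \(R_n\le n\).

(b) Suppose that arm \(2\) has gap \(\Delta\in(0,1)\) and that \(\E[T_2(N)]\le C\log N\) for infinitely many \(N\). Put \(n=\lfloor N/2\rfloor\) and \(m=\lceil2C\log N\rceil\). Choose \(x\in(\Delta,1)\) and \(F=G_{u,\delta}\) with \(u>x\). Lemma~\ref{lem:transfer} gives \(\pi_F(u-x,m)\le n^{-1+o(1)}\le e^{-cm}\) along the sequence. Since \(F(u-x)>0\), this contradicts Lemma~\ref{lem:dip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}}

We will use that \(D(v)\le\gamma D(m)\) with \(\gamma\le1\) implies \(v\le\gamma m\).

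\begin{proof}[Proof of (a)]
Let arm \(2\) have gap \(\Delta\). If the claim fails, there are \(J'>J_1>2\theta(\Delta)\) such that \(D(\E[T_2(N)])\le(\log N)/J'\) for infinitely many \(N\). Put \(n=\lfloor N/2\rfloor\) and \(m=\lceil D^{-1}((\log N)/J_1)\rceil\). Then \(m\to\infty\), \(m=n^{o(1)}\), \(\log n\sim J_1D(m)\), and \(\E[T_2(2n)]\le(J_1/J')m\).

For \(x\in(\Delta,1)\), take \(F=G_{u,\delta}\) with \(u-\delta\ge x\). Lemma~\ref{lem:transfer}, followed by Lemma~\ref{lem:budget} with \(k=1\), gives \(J_1\le2\theta(x)\). Letting \(x\downarrow\Delta\) gives a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
A policy that attains \(J\) is uniformly good, since \(D(m)/\log m\to\infty\). Fix \(0<\Delta<x<1\) and \(\gamma\in(0,1)\), and take an instance in which arm \(2\) has gap \(\Delta\). For each \(m\), put \(n=\lfloor e^{\gamma J(\Delta)D(m)}\rfloor\). Then \(m/n\to0\) and \(D(\E[T_2(2n)])\le(\gamma+o(1))D(m)\), so Lemma~\ref{lem:transfer} applies along all integers \(m\). Letting \(\gamma\uparrow1\) and \(\Delta\uparrow x\), we obtain
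\[
\pi_F(u(F)-x,m)\le e^{-(J(x)-o(1))D(m)}\qquad\text{for all }F\in\mathcal P,\ x\in(0,1).
\]
Given \(0=x_0<x_1<\cdots<x_k<1\), take \(F=G_{u,\delta}\) with \(u-\delta\ge x_k\). Lemma~\ref{lem:budget} yields \(\sum_i(J(x_i)-J(x_{i-1}))/\theta(x_i)\le2\). The function \(1/\theta\) is continuous and decreasing on \((0,1]\), so the supremum of these sums is the integral in \eqref{eq:frontier}.
\end{proof}

\begin{proof}[Proof of (c)]
We correct an empirical quantile by a saturating function of the cumulative coverage error. This form of feedback is used by \citet{pid} and \citet{liang}. Here the function is chosen to produce the exponents \(J\).

\emph{The rule.} Extend \(J\) linearly to \([0,2]\), with a positive slope so small that \(\int_0^2dJ/\theta=2-3\kappa\) for some \(\kappa>0\). Define
\[
\zeta(x)=-1+2\kappa+\begin{cases}\kappa x/2,&-2\le x\le0,\\ \int_0^xdJ/\theta,&0\le x\le2.\end{cases}
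\]
This is an increasing homeomorphism from \([-2,2]\) onto \([-1+\kappa,1-\kappa]\). Let \(\phi\) be its inverse, extended to \(\mathbb R\) by the constants \(\pm2\). Fix \(s_1\ge2\) with \(\kappa D(s_1)\ge1\). Let \(\hat q_{s-1}\) be the empirical \(1-p\) quantile of the first \(s-1\) rewards, and set
\[
X_s=\frac{Z_{s-1}}{D(s)},\qquad U_s=\hat q_{s-1}-\phi(X_s)\quad(s\ge s_1).
\]
For \(s<s_1\), put \(U_s=-1\) if \(Z_{s-1}\ge0\), and \(U_s=2\) otherwise.

\emph{Calibration.} If \(s<s_1\) or \(|X_s|\ge1-\kappa\), then \(U_s\) lies outside \([0,1]\). It forces a miss when \(Z_{s-1}\ge0\) and prevents one otherwise, so \(|Z_s|\le\max\{|Z_{s-1}|,1\}\). In the remaining case, \(|Z_s|\le(1-\kappa)D(s)+1\le D(s)\). By induction the rule is \(D\)-calibrated, and \(|X_s|\le1\).

\emph{Consistency.} We have
\[
D(s)(X_{s+1}-X_s)=p-\err_s-(D(s+1)-D(s))X_{s+1},
\]
so Lemma~\ref{lem:drift} applies with \(H_s=D(s)\). Fix \(F\in\mathcal P\), write \(u=u(F)\), and put \(\mathcal N_s(\eps)=\{|\hat q_{s-1}-u|>\eps\}\). Since \(\bar F(u+\eps)<p<\bar F(u-\eps)\), Hoeffding's inequality gives \(\Pp(\mathcal N_s(\eps))\le Ce^{-cs}\).

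Let \(\eps\) be small. Outside \(\mathcal N_s(\eps)\), we have \(\rho_s\ge r(\eps)>p\) when \(X_s\ge\zeta(2\eps)\), and \(\rho_s\le\bar F(u+\eps)<p\) when \(X_s\le\zeta(-2\eps)\). Lemma~\ref{lem:drift}(b) with \(a_1=\zeta(\pm3\eps)\) gives
\begin{equation}
\sum_s\Pp(|U_s-u|>4\eps)<\infty .
\label{eq:complete}
\end{equation}
Consistency follows by Borel--Cantelli.

\emph{Lower tail.} Fix \(x\in(0,2]\), \(\eps\in(0,x/3)\) and \(\gamma\in(0,1)\). For \(v\in[\eps,2]\) we have \(\Lambda_{r(v)}(\gamma\theta(v))<0\). By compactness, there are \(\eps'\in(0,\eps)\) and \(\delta>0\) with \(\Lambda_{r(v-\eps')}(\gamma\theta(v))\le-\delta\) on this range. On \(\{X_s\ge\zeta(\eps)\}\setminus\mathcal N_s(\eps')\), we have \(\rho_s\ge r(\phi(X_s)-\eps')\). Hence Lemma~\ref{lem:drift}(a) applies with
\[
g\equiv0,\qquad a=\zeta(\eps),\qquad a'=\zeta(2\eps),\qquad\lambda(\cdot)=\gamma\,\theta(\max\{\phi(\cdot),\eps\}).
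\]
Since \(d\zeta=dJ/\theta\), the integral of \(\lambda\) from \(\zeta(2\eps)\) to \(\zeta(x-\eps)\) equals \(\gamma(J(x-\eps)-J(2\eps))\). Outside \(\mathcal N_s(\eps')\), the event \(U_s<u-x\) implies \(X_s\ge\zeta(x-\eps)\). Apply Markov's inequality, use \(D(s)=o(s)\), and let \(\eps\downarrow0\) and \(\gamma\uparrow1\). This gives
\begin{equation}
\Pp(U_s<u-x)\le e^{-(J(x)-o(1))D(s)},\qquad 0<x\le2 .
\label{eq:tail}
\end{equation}

\emph{Regret.} Let \(B(t,s)=J^{-1}(\log t/D(s))\) if \(\log t\le J(1)D(s)\), and \(B(t,s)=\infty\) otherwise. This is a count bonus. Fix \(j\ne A\) and \(0<\eps<\Delta_j/3\), and put \(2\delta=\min_{x\in[0,1]}(J(x+\eps)-J(x))>0\). Each interval \([x+\eps,x+2\eps]\) contains a multiple of \(\eps\). Applying \eqref{eq:tail} at the finitely many multiples of \(\eps\) in \((0,2]\) gives
\[
\Pp(U_{A,s+1}<u_A-x-2\eps)\le Ce^{-(J(x)+\delta)D(s)}\qquad\text{for all }s\text{ and all }x\in[0,1].
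\]
Take \(x=B(t,s)\) whenever this is finite, and sum over \(s\). The index of \(A\) at round \(t\) is then below \(u_A-2\eps\) with probability at most \((C/t)\sum_se^{-\delta D(s)}\). Such rounds contribute \(O(\log n)\) to \(\E[T_j(n)]\).

By \eqref{eq:complete}, pulls of \(j\) with endpoint above \(u_j+\eps\) contribute \(O(1)\). Any other pull of \(j\) at a round \(K<t\le n\), with \(s=T_j(t-1)\), requires \(B(t,s)\ge\Delta_j-3\eps\). Hence
\[
\E[T_j(n)]\le D^{-1}\Bigl(\frac{\log n}{J(\Delta_j-3\eps)}\Bigr)+O(\log n).
\]
Apply \(D\), use subadditivity and \(D(O(\log n))=o(\log n)\), and let \(\eps\downarrow0\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:yes}}

\begin{proof}[Proof of (a)]
The steps in \eqref{eq:tracker} are at most \(1\). The endpoint rises when it is negative and falls when it is at least \(1\). It therefore stays in \([-p,2-p]\), an interval of length \(2\). Put \(H_s=D(s)/2\) for \(s\ge1\), and \(H_0=0\). Summation by parts gives
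\[
|Z_m|=\Bigl|\sum_{s=1}^mH_s(U_s-U_{s+1})\Bigr|=\Bigl|\sum_{s=1}^m(H_s-H_{s-1})(U_s-U_{m+1})\Bigr|\le2H_m=D(m).
\]
For \(F\in\mathcal P\), the process \(X_s=u(F)-U_s\) lies in \([-2,2]\). It satisfies \(H_s(X_{s+1}-X_s)=p-\err_s\) and \(\rho_s=\bar F(u(F)-X_s)\). Lemma~\ref{lem:drift}(b), with empty \(\mathcal N_s\), gives
\begin{equation}
\sum_s\Pp(|U_s-u(F)|>\eps)<\infty\qquad\text{for every }\eps>0 .
\label{eq:complete2}
\end{equation}
Consistency follows by Borel--Cantelli.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{An exponential moment.} For the best arm, put
\[
X_s=u_A-U_{A,s},\qquad g(x)=w((x-\eps)_+),\qquad W_s=\sum_{i\le s}g(X_i).
\]
Let \(\lambda(x)=\lambda^*(\max\{x,\eps/3\})\). When \(X_s\ge\eps/3\), we have \(\rho_s\ge r(X_s)\), and so
\[
\Lambda_{\rho_s}(\lambda(X_s))+g(X_s)\le-w(X_s)+w((X_s-\eps)_+)\le-\delta .
\]
Such a \(\delta>0\) exists because \(w\) is continuous and strictly increasing and \([\eps/3,2]\) is compact. Apply Lemma~\ref{lem:drift}(a) with \((a,a',a'')=(\eps/3,2\eps/3,\eps)\) and empty \(\mathcal N_s\). Since \(g\le w(2)\) and \(\int_{2\eps/3}^\eps\lambda>0\), we obtain
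\begin{equation}
\E\bigl[e^{W_s}\ind\{X_s>\eps\}\bigr]\le Ce^{-cD(s)} .
\label{eq:moment}
\end{equation}

\emph{Classification of rounds.} Call a round \(t>K\) \emph{low} if the index of \(A\) is below \(u_A-\eps\). Consider a round \(t>K\) that is not low and at which some \(j\ne A\) is pulled. Call it \emph{inflated} if the current endpoint of \(j\) exceeds \(u_j+\eps\), and \emph{regular} otherwise.

The number of inflated rounds is at most
\[
N=\sum_{j\ne A}\sum_s\ind\{U_{j,s}>u_j+\eps\}.
\]
This variable is independent of the stream of arm \(A\), and \(\E N<\infty\) by \eqref{eq:complete2}.

At a regular pull of \(j\), the bonus in \eqref{eq:recency} is at least \(\Delta_j-2\eps\). Thus \(t\ge e^{w_j}\ell_j(t)\), where \(w_j=w(\Delta_j-2\eps)\). The \(k\)-th regular pull of \(j\) therefore occurs no earlier than round \(e^{kw_j}\), and there are at most \((\log n)/w_j\) of them by round \(n\). It remains to show that the total number of low rounds has finite mean.

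\emph{Low rounds.} Give each round \(t\ge2\) the weight \(\log(t/(t-1))\le2/t\). The rounds \(2,\ldots,t\) have total weight \(\log t\). Since the weights decrease, any \(M\) rounds have total weight at most \(\log(M+1)\). All regular rounds together have weight at most \(\sum_{j\ne A}\sum_{k\ge1}2e^{-kw_j}\le C\).

Consider the low rounds \(t\) with \(T_A(t-1)=i-1\), and let \(\tau\) be the round of pull \(i-1\) of \(A\). Such rounds exist only if \(X_i>\eps\), and by \eqref{eq:recency} they satisfy \(\tau<t<\tau e^{g(X_i)}\). By telescoping, their total weight is at most \(g(X_i)\).

Now take a low round \(t\) with \(T_A(t-1)=s-1\). Among the rounds \(2,\ldots,t\), the low ones have weight at most \(W_s\), and the regular ones have weight at most \(C\). Every other round is initial, inflated, or a pull of \(A\), so there are at most \(K+N+s\) of them. Hence
\[
\log t\le W_s+C+\log(K+N+s+1).
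\]
The resulting bound on \(t\) also bounds the number of low rounds with \(T_A(t-1)=s-1\). By independence and \eqref{eq:moment},
\[
\E[\text{number of low rounds}]\le C\sum_s(K+\E N+s+1)\,\E\bigl[e^{W_s}\ind\{X_s>\eps\}\bigr]<\infty . \qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
We apply the change of measure of \citet{lai} to the miss indicators. Fix \(j\ne A\), \(0<\eps<\min\{1/2,1-u_A\}\) and \(0<\delta<u_j\). Let \(\Pp'\) be the law obtained by replacing \(F_j\) with \(G=G_{u_A+\eps,\delta}\). This makes \(j\) the unique best arm, and \(\bar G(u_j)=r(\Delta_j+\eps)=:r'\).

Let \(\mathcal L_s\) be the log-likelihood ratio of \(\Pp\) to \(\Pp'\) for the first \(s\) miss indicators of arm \(j\). When the endpoint is in \((0,1)\), both outcomes have positive probability under \(G\). Otherwise the outcome is almost surely the same under \(F_j\) and \(G\). So \(\mathcal L_s\) is finite \(\Pp\)-almost surely. By consistency and continuity of the two laws, \(\Pp\)-almost surely,
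\[
\mathcal L_s-\mathcal L_{s-1}=\err_{j,s}\log\frac p{r'}+(1-\err_{j,s})\log\frac{1-p}{1-r'}+o(1).
\]
The averages of \(\err_{j,s}\) tend to \(p\) by calibration. Hence \(\mathcal L_s/s\to w(\Delta_j+\eps)\) almost surely.

Put \(m=\lfloor(1-2\eps)\log n/w(\Delta_j+\eps)\rfloor\). Then \(\max_{s\le m}\mathcal L_s\le(1-\eps)\log n\) with \(\Pp\)-probability tending to one. The observed history through round \(n\) has log-likelihood ratio \(\mathcal L_{T_j(n)}\), so
\[
\Pp(T_j(n)\le m)\le o(1)+n^{1-\eps}\,\Pp'(T_j(n)\le m)\le o(1)+n^{1-\eps}\,\frac{\E'[n-T_j(n)]}{n-m}.
\]
The right side tends to zero because the policy is uniformly good. Thus \(\E[T_j(n)]\ge(1-o(1))m\), and we let \(\eps\downarrow0\).

The recency policy uses only past choices and miss indicators, and it is uniformly good by (b). Combining (b) and (c) gives the limit of \(R_n/\log n\).
\end{proof}

\subsection{Proofs of the Propositions}

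\begin{proof}[Proof of Proposition~\ref{prop:log}]
Suppose that \(D(N)\le C_0\log N\) for infinitely many \(N\). Fix \(F\in\mathcal P\) and a small \(\eps>0\), and choose \(y<u(F)\) with \(\bar F(y)=p+\eps\). Place as many disjoint blocks of length \(L=\lceil3C_0\eps^{-1}\log N\rceil\) as possible in \((N/2,N]\).

By Cram\'er's theorem, a given block has at most \((p-\eps)L\) rewards above \(y\) with probability \(\exp(-(\kl(p-\eps,p+\eps)+o(1))L)\). The divergence is \(O(\eps^2)\), so for small \(\eps\) this probability is eventually at least \(N^{-1/2}\). The blocks are independent, so one of them has this property with probability tending to one.

By consistency, \(U_s\ge y\) for all \(s>N/2\) with probability tending to one. On both events, \(Z\) increases over that block by at least \(\eps L>2D(N)\). This contradicts \(D\)-calibration.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:acp}]
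(a) At most two distinct rewards share a score, and \(\alpha_s\to\alpha\). So \([L_s,U_s]\) contains a fraction \(1-\alpha+o(1)\) of the past rewards. If \(U_s\ge Y_{s-1}\), then \(\hat c\ge0\), and the interval contains every past reward from \(\hat q^{\rm low}\) upward. These form a fraction of at least \(1-\alpha/2\), which is impossible for large \(s\). Hence \(U_s<Y_{s-1}<Y_s\) eventually.

(b) Let \([L_s^\circ,U_s^\circ]\subseteq[L_s,U_s]\) be the interval computed at the fixed level \(\overline\alpha\). Suppose the empirical distribution function tends uniformly to that of \(N(\mu,\sigma^2)\). Then \(\hat q^{\rm low}\) and \(\hat q^{\rm high}\) converge, and the empirical score distribution converges uniformly. Its limit is strictly increasing at its \(1-\overline\alpha\) quantile, so \(L_s^\circ\to\mu-z\sigma\) and \(U_s^\circ\to\mu+z\sigma\).

Choose \(\mu_A+z\sigma_A<y<y'<\mu_j+z\sigma_j\). By Glivenko--Cantelli, \(\liminf_sU_{j,s}>y'\) almost surely.

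For arm \(A\), put \(k=\lceil1/(\alpha\eta_{2m})\rceil=o(m)\). Consider the event that the empirical distribution function of the first \(m\) rewards is uniformly within \(m^{-1/3}\) of \(F_A\), and that the next \(k\) rewards lie within \(z\sigma_A/2\) of \(\mu_A\). Its probability is \((1-o(1))e^{-O(k)}=e^{-o(m)}\).

On this event, the empirical distribution function stays within \(m^{-1/3}+k/m=o(1)\) of \(F_A\) for sample sizes from \(m\) to \(m+k\). For large \(m\), all \(k\) rewards are therefore covered. Each raises the level by at least \(\alpha\eta_{2m}\) until it reaches \(\overline\alpha\). Hence \(\alpha_{m+k+1}=\overline\alpha\) and \(U_{A,m+k+1}<y\). This shows that \(\pi_{F_A}(y,m)=e^{-o(m)}\). Lemma~\ref{lem:trap}, with \(m=\lceil C\log n\rceil\) and \(C\) large, gives \(R_n=n^{1-o(1)}\).
\end{proof}

\end{document}
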